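\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\Delta t}

\title{Euler Steps as Averages:\\
A Simpler Proof of the DEFlow Finite-Step Sampling Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow policy sampled in a few explicit Euler steps can miss its target even when the velocity field is exact. For the symmetric mixture of two scalar Gaussians of width $\sigma$ and its linear flow-matching field, \citet{ageev2026} show that a uniform step $\dt\ge2\sqrt2\,\sigma$ forces a Wasserstein error of at least $\sigma/(2\sqrt2)$. We give a simpler proof under the same hypotheses and with the same constants. After a linear change of coordinates, every Euler step is a weighted average, so the required bound on the endpoint follows without estimating a product of amplification factors. The same identity gives their gradient bound for a centered Gaussian target and quadratic loss, with the constant improved from $3$ to $2$ and no restriction on the step size. We also derive their exact action density for implicit Euler by one substitution, for any $C^1$ field and any measurable choice of exact solutions.
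\end{abstract}

\section{Introduction}

Flow policies let a reinforcement-learning agent place probability on several separate actions. They do so by moving Gaussian noise along a velocity field \citep{lipman2023,liu2023}. A controller can afford only a few integration steps, so the integrator helps determine which distribution is actually sampled.

DEFlow \citep{ageev2026} responds by integrating implicitly. That paper has no numbered theorem, and its mathematics centers on two statements. The first is a lower bound on the sampling error of explicit Euler (its Section~3 and Appendix~A.1). We treat this as the main theorem, since it is the one whose proof requires estimates. The second is the exact density of the implicit policy (its Section~4.2.1 and Appendix~A.3). We prove both in full and use no lemma from that paper.

The only earlier proof of the sampling bound that we know is the original one. It encloses the trajectory in an envelope whose width is a product of Euler factors, and then estimates the product through the convexity of a standard-deviation curve. We instead follow the point at which the line from the initial noise through the current iterate reaches time one. Each step replaces this point by a weighted average, and an average is no larger than its largest term.

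This note makes three contributions:
\begin{itemize}
\item \textbf{The sampling bound by averaging.} One algebraic identity replaces both the envelope and the product estimate for the two-mode target (Theorem~\ref{thm:main}).
\item \textbf{The companion results from the same identity.} We obtain the Gaussian gradient bound at every step size, and a positive limiting error for narrow modes at every fixed step count (Proposition~\ref{prop:companions}).
\item \textbf{The implicit density in one substitution.} For a $C^1$ field and measurably selected exact solutions, smoothness of the selection and invertibility of the step Jacobians need not be assumed (Theorem~\ref{thm:density}).
\end{itemize}

\section{Background and Related Work}
\label{sec:related}

\subsection{Flow Matching and Denoisers}

Linear flow matching joins noise $Z$ to an independent target sample $A$ by $I_t=(1-t)Z+tA$. Its exact field is $v^\star(x,t)=\E[A-Z\mid I_t=x]$ \citep{lipman2023,liu2023}. It is known that an Euler step for such a sampler is a convex combination of the current point and the denoiser $\E[A\mid I_t=x]$; see \citet{chen2024} for the diffusion form. In continuous time, \citet{wan2025} use the denoiser to prove attraction to the convex hull of bounded data, with an extension to Gaussian-smoothed data.

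These are the closest precedents for our argument. For a Gaussian mixture, however, the denoiser grows linearly in $x$, so averaging its values does not yet bound the trajectory. Our identity moves that linear term into the averaging weights.

\subsection{Discretization Error}

For Gaussian targets, \citet{pierret2024} compute the Wasserstein errors of several diffusion samplers, and \citet{claustre2026} use convexity to restrict the schedules on which Euler can be exact. The preprint \citet{offsupport2026} studies the mass that few-step Euler leaves between modes. The bound of \citet{ageev2026} detects a different defect, namely missing mass beyond the modes. We keep their test function for measuring it.

\subsection{Implicit Models and Densities}

Evaluating a density through the map from samples back to noise is standard for normalizing flows \citep{papamakarios2021}. Invertible residual networks \citep{behrmann2019} and implicit normalizing flows \citep{lu2021} use contraction conditions to make this map a bijection. \citet{ageev2026} observe that an implicit Euler sampler has an explicit left inverse even if its equations have several solutions. Our density proof is a streamlined use of their observation.

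\section{The Finite-Step Sampling Problem}
\label{sec:problem}

\paragraph{Target and field.}
The state is fixed throughout and omitted from the notation. Let $Z,G\sim\mathcal N(0,1)$ and a uniform sign $C$ be independent. For $m\ge0$ and $\sigma>0$, the target $A=mC+\sigma G$ has law
\[
\pi^\star=\tfrac12\mathcal N(-m,\sigma^2)+\tfrac12\mathcal N(m,\sigma^2).
\]
Given $C$, the pair $(A-Z,I_t)$ is Gaussian with mean $(mC,tmC)$. The covariance of its two entries is $\sigma^2t-(1-t)$, and the second has variance $q_t=(1-t)^2+\sigma^2t^2$. Hence
\[
\E[A-Z\mid I_t=x,\,C]=mC+\frac{\sigma^2t-(1-t)}{q_t}\,(x-tmC).
\]
By Bayes' rule, $\mu_t(x):=\E[mC\mid I_t=x]=m\tanh(mtx/q_t)$. Averaging over $C$ gives the field studied by \citet{ageev2026}:
\begin{equation}
q_t\,v^\star(x,t)=\bigl(\sigma^2t-(1-t)\bigr)x+(1-t)\,\mu_t(x),
\qquad |\mu_t(x)|\le m.
\label{eq:field}
\end{equation}

\paragraph{Sampling error.}
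For an integer $T\ge1$, put $\dt=1/T$ and $t_k=k/T$. Explicit Euler computes
\begin{equation}
X_0=Z,\qquad X_{k+1}=X_k+\dt\,v^\star(X_k,t_k),\qquad 0\le k<T.
\label{eq:euler}
\end{equation}
Let $\pi^\star_{\dt}$ be the law of $X_T$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $W_2$ for the infimum of the $L^2$ distance over couplings of two laws.

\begin{theorem}[Sampling bound]
\label{thm:main}
For all $m,\sigma>0$ and $T\ge1$,
\begin{equation}
W_2(\pi^\star_{\dt},\pi^\star)\ge\frac{\sigma}{\sqrt2}-\sigma^2(T-1).
\label{eq:main}
\end{equation}
In particular, $\dt\ge2\sqrt2\,\sigma$ implies $W_2(\pi^\star_{\dt},\pi^\star)\ge\sigma/(2\sqrt2)$.
\end{theorem}

\paragraph{Two further effects.}
A coarse grid also suppresses the gradient with respect to the target variance, and it leaves an error that persists as the modes narrow.

\begin{proposition}
\label{prop:companions}
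Fix $T\ge1$.
\begin{enumerate}
\item[(a)] Let $m=0$ and $\vartheta=\sigma^2$. Define $\mathcal L(\vartheta)=\E A^2/2$ and $\mathcal L_{\dt}(\vartheta)=\E X_T^2/2$. For every $\sigma>0$,
\[
0\le\frac{\mathcal L_{\dt}'(\vartheta)}{\mathcal L'(\vartheta)}
\le2\sigma^2(T-1)^2\le2(\sigma/\dt)^2.
\]
\item[(b)] For fixed $m>0$, the distance $W_2(\pi^\star_{\dt},\pi^\star)$ has a positive limit as $\sigma\downarrow0$. For $T=2$ the limit is $m\,\|1-\tanh(m|Z|)\|_2$.
\end{enumerate}
\end{proposition}

\citet{ageev2026} give (a) with the bound $3(\sigma/\dt)^2$ when $(\sigma/\dt)^2\le1/8$, and (b) for $T\le2$. We prove Theorem~\ref{thm:main} in Sec.~\ref{sec:explicit} and Proposition~\ref{prop:companions} in Appendix~\ref{app:finite}.

\section{Method}
\label{sec:method}

\subsection{Explicit Euler as Repeated Averaging}
\label{sec:explicit}

The interpolant has the form $(1-t)Z+tA$. We write the numerical trajectory in the same form and track the variable that takes the place of $A$.

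\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $Y_k$ by $X_k=(1-t_k)Z+t_kY_k$, with $Y_0=0$. Then $Y_T=X_T$, and Eq.~\eqref{eq:euler} becomes
\[
t_{k+1}(Y_{k+1}-Y_k)=\dt\,\bigl[v^\star(X_k,t_k)-(Y_k-Z)\bigr].
\]
Substituting $x=(1-t)z+ty$ in Eq.~\eqref{eq:field} and collecting the terms in $y$ and $z$ gives
\[
q_t\bigl[v^\star(x,t)-(y-z)\bigr]=(1-t)\bigl(\mu_t(x)-y\bigr)+\sigma^2t\,z.
\]
For $0\le k<T$ put $s_k=t_k/(1-t_k)=k/(T-k)$, so that $q_{t_k}=(1-t_k)^2(1+\sigma^2s_k^2)$. The two displays combine to
\begin{equation}
\boxed{\;Y_{k+1}=(1-\lambda_k)\,Y_k+\lambda_k\bigl(\mu_{t_k}(X_k)+\sigma^2s_kZ\bigr)\;}
\qquad
\lambda_k=\frac{T}{(k+1)(T-k)(1+\sigma^2s_k^2)}.
\label{eq:average}
\end{equation}
Since $(k+1)(T-k)=T+k(T-k-1)\ge T$, we have $0<\lambda_k\le1$. Thus $Y_T$ is a weighted average of $0$ and the numbers $\mu_{t_k}(X_k)+\sigma^2s_kZ$. As $|\mu_t|\le m$ and $0\le s_k\le T-1$,
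\begin{equation}
|X_T|\le m+\sigma^2(T-1)\,|Z|.
\label{eq:endpoint}
\end{equation}

We finish as \citet{ageev2026} do, with the $1$-Lipschitz function $f(x)=(|x|-m)_+$. Equation~\eqref{eq:endpoint} gives $\|f(X_T)\|_2\le\sigma^2(T-1)$. Also $|A|\ge CA=m+\sigma CG$ with $CG$ standard Gaussian, so $\|f(A)\|_2\ge\sigma\|(CG)_+\|_2=\sigma/\sqrt2$. Under any coupling of $A$ and $X_T$,
\[
\|A-X_T\|_2\ge\|f(A)-f(X_T)\|_2\ge\frac{\sigma}{\sqrt2}-\sigma^2(T-1).
\]
This proves Eq.~\eqref{eq:main}. If $\dt\ge2\sqrt2\,\sigma$, the subtracted term is at most $\sigma^2/\dt\le\sigma/(2\sqrt2)$.
\end{proof}

\subsection{Exact Density of the Implicit Flow Policy}
\label{sec:density}

We now turn to the implicit sampler. Let $v(\cdot,t_k)\colon\R^d\to\R^d$ be $C^1$ for each $k$, and let the base sample $z$ have density $p$. The sampler solves
\begin{equation}
a_0=z,\qquad a_k=a_{k-1}+\dt\,v(a_k,t_k),\qquad 1\le k\le T,
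\label{eq:implicit}
\end{equation}
and outputs $\psi(a_T)$. Here $\psi(a)_i=c_i\tanh a_i+b_i$ with $c_i>0$, so $\psi$ is a diffeomorphism onto an open box $U$. Write $J_k=D_av(a_k,t_k)$.

\begin{theorem}[Action density]
\label{thm:density}
Suppose that an exact solution of Eq.~\eqref{eq:implicit} is chosen, for almost every base sample, as a measurable function of $z$. Then the action $F(z)=\psi(a_T)$ has a density $\pi$. Almost surely, all the matrices $I-\dt\,J_k$ are invertible and
\begin{equation}
\log\pi(F(z))=\log p(z)+\sum_{k=1}^T\log\bigl|\det(I-\dt\,J_k)\bigr|
-\sum_{i=1}^d\log\bigl[c_i(1-\tanh^2a_{T,i})\bigr].
\label{eq:density}
\end{equation}
\end{theorem}

We use the textbook substitution rule \citep[Theorem~263D]{fremlin2001}. If $\Phi\colon U\to\R^d$ is $C^1$ on an open set $U\subseteq\R^d$ and injective on a Borel set $E\subseteq U$, then $\Phi(E)$ is Lebesgue measurable and, for Borel $p\ge0$,
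\begin{equation}
\int_{\Phi(E)}p=\int_E(p\circ\Phi)\,|\det D\Phi|.
\label{eq:substitution}
\end{equation}
Appendix~\ref{app:substitution} recalls how this follows from the rule for diffeomorphisms.

\begin{proof}
After discarding a null set, $F$ is a Borel map on a Borel set $\Omega$ of probability one. Put $H_k(a)=a-\dt\,v(a,t_k)$ and $\Phi=H_1\circ\cdots\circ H_T\circ\psi^{-1}$. Equation~\eqref{eq:implicit} says $H_k(a_k)=a_{k-1}$, so $\Phi(F(z))=z$. Therefore
\[
E:=F(\Omega)=\{y\in\Phi^{-1}(\Omega):F(\Phi(y))=y\}
\]
is Borel, and $\Phi|_E$ is the inverse of $F$. For every Borel set $B$, Eq.~\eqref{eq:substitution} gives
\[
\mathbb P(F(z)\in B)=\int_{\Phi(B\cap E)}p=\int_{B\cap E}(p\circ\Phi)\,|\det D\Phi|.
\]
So $F(z)$ has density $\pi=(p\circ\Phi)|\det D\Phi|$ on $E$ and $\pi=0$ elsewhere. By the chain rule,
\[
\pi(F(z))=p(z)\,\frac{\prod_k|\det(I-\dt\,J_k)|}{\prod_ic_i(1-\tanh^2a_{T,i})}.
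\]
This vanishes with probability $\int_{\{\pi=0\}}\pi=0$. Every factor is thus almost surely nonzero, and taking logarithms gives Eq.~\eqref{eq:density}.
\end{proof}

\section{Comparison with the Original Proofs}
\label{sec:comparison}

\paragraph{Sampling bound.}
Let $b_t=(\sigma^2t-(1-t))/q_t$. \citet{ageev2026} first obtain $|X_k|\le mt_k+R_k|Z|$ by induction, where $R_k=\prod_{j<k}(1+\dt\,b_{t_j})$. They then bound $R_T$ using the convexity of $\sqrt{q_t}$. Written out, this route requires checking the signs of the factors, proving the envelope, verifying the convexity, telescoping $T-1$ tangent-line inequalities, and evaluating the last factor separately. Equation~\eqref{eq:average} and the inequality $(k+1)(T-k)\ge T$ replace all five steps and use no calculus. The formula for the field and the closing test-function step are common to both proofs.

\paragraph{Gradient bound.}
The original is a separate argument, which estimates the logarithmic derivative of $R_T$. It reaches $2ue^{2u}(1+u)$ with $u=(\sigma/\dt)^2$ and restricts to $u\le1/8$. Here the monotonicity of the weights in Eq.~\eqref{eq:average} gives $2u$ for every $u$.

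\paragraph{Density.}
The original assumes that the chosen solution is $C^1$ on open regions of full probability, with invertible step Jacobians. It inverts these Jacobians and then treats the squashing map. We differentiate only the explicit map $\Phi$, which removes the inversions and both assumptions. This is a smaller simplification than the one for the sampling bound.

\paragraph{A two-step check.}
For $T=2$, Eq.~\eqref{eq:average} gives $Y_1=0$, $X_1=Z/2$ and $\lambda_1=1/(1+\sigma^2)$. Hence
\begin{equation}
X_2=\frac{m\tanh\bigl(mZ/(1+\sigma^2)\bigr)+\sigma^2Z}{1+\sigma^2},
\label{eq:two-step}
\end{equation}
in agreement with the direct computation of \citet{ageev2026}.

\section{Limitations and Costs}

\paragraph{An intermediate estimate.}
On the way to their stated bound, \citet{ageev2026} obtain Eq.~\eqref{eq:endpoint} with the coefficient of $|Z|$ divided by $\sqrt{1+\sigma^2(T-1)^2}$. We do not recover this factor, which is at most $\sqrt{9/8}$ when $\dt\ge2\sqrt2\,\sigma$. Their conclusion does not use it, since they relax the coefficient to $\sigma^2T$.

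\paragraph{Scope.}
As in the original, the finite-step results concern an exact scalar field, and the density concerns exact solutions of the implicit equations. We do not revisit the paper's experiments, its side estimates on field derivatives and conditioning, or its use of the adjoint formula of \citet{bai2019}. None of these enters the proofs above.

\section{Conclusion}

For the symmetric two-mode Gaussian target, explicit Euler on the exact flow-matching field is a sequence of weighted averages. Its endpoint is therefore within $\sigma^2(T-1)|Z|$ of the interval between the modes, while the target extends beyond that interval on the scale $\sigma$. The sampling bound behind DEFlow is the comparison of these two scales.

\appendix
\section{Additional Derivations}

\subsection{Finite-Step Analysis}
\label{app:finite}

\subsubsection{Monotone weights bound the gradient}

\begin{proof}[Proof of Proposition~\ref{prop:companions}(a)]
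The derivation of Eq.~\eqref{eq:average} holds for $m=0$, where $\mu_t=0$. It gives $Y_k=\vartheta S_kZ$ with
\[
S_0=0,\qquad S_{k+1}=(1-\lambda_k)S_k+\lambda_ks_k.
\]
Each $S_k$ is a rational function of $\vartheta$ with no pole on $[0,\infty)$. Since $s_k$ increases from $s_0=0$, induction gives $0\le S_k\le S_{k+1}\le s_k$ for $k<T$.

As functions of $\vartheta$, both $1-\lambda_k$ and $\vartheta\lambda_k$ are nonnegative and nondecreasing. Write the recursion in two ways:
\[
S_{k+1}=s_k-(1-\lambda_k)(s_k-S_k),
\qquad
\vartheta S_{k+1}=(1-\lambda_k)(\vartheta S_k)+(\vartheta\lambda_k)s_k.
\]
By induction on $k$, the first form shows that $S_k$ is nonincreasing in $\vartheta$, and the second that $\vartheta S_k$ is nondecreasing. For $R=\vartheta S_T$ we conclude that
\[
0\le R\le\vartheta(T-1),
\qquad
0\le R'=S_T+\vartheta S_T'\le T-1.
\]
Finally $\mathcal L=\vartheta/2$ and $\mathcal L_{\dt}=R^2/2$, so $\mathcal L_{\dt}'/\mathcal L'=2RR'$ lies in $[0,\,2\vartheta(T-1)^2]$.
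\end{proof}

At $\vartheta=0$ we have $\lambda_{T-1}=1$ and hence $S_T=T-1$. For each $T\ge2$, the bound $2\vartheta(T-1)^2$ is therefore asymptotically exact as $\vartheta\downarrow0$.

\subsubsection{The error persists as the modes narrow}

\begin{proof}[Proof of Proposition~\ref{prop:companions}(b)]
Because $q_{t_k}\ge(\dt)^2$ for $k<T$, the recursion is defined and continuous in $\sigma$ at $\sigma=0$. Let $X^0$ be its endpoint there. By Eq.~\eqref{eq:endpoint} and dominated convergence, $X_T\to X^0$ in $L^2$. Also $A\to mC$ in $L^2$. The error thus converges to the $W_2$ distance between the laws of $X^0$ and $mC$.

At $\sigma=0$ the last weight in Eq.~\eqref{eq:average} is one, so $X^0=\mu_{t_{T-1}}(X_{T-1})\in(-m,m)$. Every coupling moves $X^0$ by at least $m-|X^0|>0$. The field is odd in $x$, so $X^0$ has a symmetric law. Moving $X^0$ to the nearer of $\pm m$, with a fair coin at zero, is therefore a coupling that attains this cost. The limit is $\|m-|X^0|\|_2>0$. For $T=2$, Eq.~\eqref{eq:two-step} gives $X^0=m\tanh(mZ)$.
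\end{proof}

\subsection{The Substitution Rule}
\label{app:substitution}

By the inverse function theorem, $\{\det D\Phi\ne0\}$ is covered by countably many open sets on which $\Phi$ is a diffeomorphism onto its image. Partition $E\cap\{\det D\Phi\ne0\}$ into countably many Borel pieces, each inside one of these sets. Their images are disjoint because $\Phi$ is injective on $E$, so the usual change-of-variables identities for the pieces can be added. The rest of $E$ contributes zero to the right side of Eq.~\eqref{eq:substitution}. It contributes zero to the left side by Sard's lemma, which states that the critical values of a $C^1$ map from an open subset of $\R^d$ to $\R^d$ form a null set. Under the invertibility assumption of \citet{ageev2026}, this last step is not needed.

\end{document}
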